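# The Sharp Cost of Data Heterogeneity in Semi-Decentralized Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-decentralized federated edge learning (SD-FEEL), edge servers average the models of their own clients and gossip with neighboring servers. Existing non-convex guarantees measure the effect of non-IID data through the spectral gap of the server network. We show that the correct measure is the value $\gamma$ of a semidefinite program, which can be polynomially smaller than the spectral quantity. For the unmodified algorithm, we prove a bound whose heterogeneity term is optimal, up to an absolute constant, on every network whose gossip phase has no negative eigenvalue. The bound also applies when the heterogeneity is unbounded. In that case we further determine, on every network, the exact worst-case convergence exponent for $L$-smooth losses and learning rates $c/\sqrt{k+k_0}$ with large $k_0$. It equals $\min\{1/2,\,1-2\gamma L^2c^2\}$. Thus the usual rate is lost at $\gamma L^2c^2=1/4$, and training can diverge beyond $\gamma L^2c^2=1/2$.

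## I. Introduction

Federated learning trains a shared model while the data stay on the devices that produced them [2]. At the network edge, one server reaches only a few devices, so several servers have to cooperate. SD-FEEL [1], [3] organizes this cooperation without a cloud. Clients take local gradient steps, each server averages its own clients, and the servers occasionally gossip.

Sun *et al.* [1, Theorem 1] analyzed this algorithm for $L$-smooth non-convex losses. Assuming that every local gradient is everywhere within $\kappa$ of the global gradient, they proved that the average model $u_k$ satisfies

$$
\mathcal E_K\triangleq\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(u_k)\|^2\le \frac{2\Delta}{\eta K}+\eta L\Phi_0+\eta^2L^2\big(2V_1\sigma^2+8V_2\kappa^2\big). \tag{1}
$$

Here $V_2\ge\Gamma^2$, where $\Gamma$ is roughly the gossip period divided by the spectral gap. We ask which network quantity really multiplies $\kappa^2$, and which learning rates remain safe when no finite $\kappa$ exists. One constant answers both questions.

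### A. Related Works

Koloskova *et al.* [4] gave a general analysis of gossip with local steps. Wang *et al.* [5] separated intra-cluster from inter-cluster heterogeneity when a cloud averages exactly. Takezawa *et al.* [6] showed that the noise term of decentralized SGD depends on the whole spectrum of the mixing matrix. Their heterogeneity term retains the squared inverse spectral gap, a dependence they suggest is unavoidable. Le Bars *et al.* [7] refine this term under a different, topology-dependent assumption on the data. Table I summarizes the comparison.

**Table I. Non-convex guarantees without drift correction** (symbols are defined in Section II)

| Analysis | Network | Order of the coefficient of $\eta^2L^2\kappa^2$ | Global heterogeneity condition |
|---|---|---|---|
| [1] | SD-FEEL | $V_2\ge\Gamma^2$ | required |
| [4] | gossip with local steps | $(1+\Gamma)^2$ | required |
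| [5] | $\zeta=0$ | $\tau^2$ | required |
| [6] | $\tau=1$ | $\Gamma^2$ | required |
| This paper | SD-FEEL | $\bar\gamma^2\le\Gamma^2$ | not required |

Heterogeneity bounds can be avoided by adding control variates [8], [9], which changes the algorithm. They can also be replaced by lower bounds on the individual local losses [10]. We use neither device.

Several of our tools have precedents. Our noise calculation combines those of [5] and [6]. Controlling heterogeneity along the trajectory by a self-bounding inequality appears, for convex losses, in [11]. Distance-dependent growth conditions are familiar for gradient noise [12]. We claim no novelty for these steps. Surrogate objectives are known for decentralized gradient descent [13] and for local updates on quadratics [14], and our potential function follows that idea. Hong *et al.* [15] exhibit divergence when local gradients are not Lipschitz, whereas ours are. Our hard instances use Tsirelson's representation of vectors by anticommuting matrices [16].

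### B. Main Contributions

- We prove a non-asymptotic bound that improves (1) under the same hypotheses (Theorem 1). It replaces $\Gamma$ in the heterogeneity term by a semidefinite value $\bar\gamma$. On some bounded-degree networks of $D$ servers, this term shrinks by a factor of order $D^{4/3}$. The theorem also covers unbounded heterogeneity.
- We prove lower bounds for SD-FEEL on each given network, valid for all constant learning rates (Theorem 2). They involve a closely related value $\gamma$, and they match Theorem 1 whenever the gossip phase has no negative eigenvalue.
- We show that client drift is, to leading order, the gradient of a potential. This yields the exact convergence exponent under the standard diminishing learning rate, on every network and with no heterogeneity bound (Theorem 3).

### C. Organizations

Section II describes the system and its constants. Section III proves the upper bound, and Section IV proves the lower bounds. Section V treats diminishing learning rates, and Section VI concludes. The hard instances are analyzed in the Appendix.

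### D. Notations

A *stack* $\mathbf X=[x^{(i)}]_{i=1}^C$ holds one vector per client. A single vector is identified with the stack of its $C$ copies. With client weights $m_i$, we set

$$
\langle \mathbf X,\mathbf Y\rangle=\sum_i m_i\langle x^{(i)},y^{(i)}\rangle,\qquad \|\mathbf X\|_1=\sum_i m_i\|x^{(i)}\|,\qquad \|\mathbf X\|_\infty=\max_i\|x^{(i)}\|,
$$

and $\|\mathbf X\|^2=\langle\mathbf X,\mathbf X\rangle$. A $C\times C$ matrix acts on the client index. Self-adjointness and the order $\preceq$ refer to this inner product.

For a random sequence, $[\![\mathbf X]\!]^2=\frac1K\sum_{k<K}\mathbb E\|\mathbf X_k\|^2$, and $[\![\mathbf X]\!]_1$ is defined likewise from $\|\cdot\|_1$. The symbol $\mathbb E_k$ denotes expectation conditioned on the history before iteration $k$.

## II. System Model

### A. Semi-Decentralized FEEL System

There are $C$ clients, partitioned into $D\ge2$ clusters with one edge server each. Client $i$ has loss $F_i$ and weight $m_i>0$, with $\sum_i m_i=1$. Cluster $d$ has total weight $\tilde m_d$. The objective is $F=\sum_i m_iF_i$.

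One gossip step replaces the model $y^{(d)}$ of server $d$ by $\sum_jp^{j,d}y^{(j)}$. The matrix $\mathbf P=[p^{j,d}]$ satisfies $\sum_jp^{j,d}=1$ and $\tilde m_dp^{j,d}=\tilde m_jp^{d,j}$. Its eigenvalue $1$ is simple, and $\zeta<1$ is the largest modulus of its other eigenvalues. The matrix chosen in [1] has these properties, and $\zeta$ is one of its eigenvalues.

### B. Training Algorithm

All clients start from $w_0$ and take one stochastic gradient step per iteration. Every $\tau_1$ iterations, the models in each cluster are averaged. Every $\tau=\tau_1\tau_2$ iterations, this averaging is followed by $\alpha$ gossip steps. By *the network* we mean the weights, the clusters, $\mathbf P$, $\tau_1$, $\tau_2$ and $\alpha$.

Let $\Pi$ be the global weighted average, $\mathbf A$ the weighted average within clusters, and $\mathbf Q$ the map $\mathbf A$ followed by $\alpha$ gossip steps. Write $\mathbf g(\mathbf W)=[\nabla F_i(w^{(i)})]_i$, and let $\Xi_k$ be the stack of gradient noises. The models evolve as

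$$
\mathbf W_{k+1}=\mathbf T_{k+1}\big(\mathbf W_k-\eta_k(\mathbf g(\mathbf W_k)+\Xi_k)\big),\qquad 
\mathbf T_k=\begin{cases}\mathbf Q,&\tau\mid k,\\ \mathbf A,&\tau_1\mid k,\ \tau\nmid k,\\ \mathbf I,&\text{otherwise.}\end{cases} \tag{2}
$$

The average model is $u_k=\Pi\mathbf W_k$, and the deviation is $\mathbf Z_k=\mathbf W_k-u_k$.

The orthogonal projections $\Pi$, $\Pi_1=\mathbf I-\mathbf A$ and $\Pi_2=\mathbf A-\Pi$ sum to $\mathbf I$. The matrix $\mathbf Q$ is self-adjoint. It is the identity on the range of $\Pi$, vanishes on the range of $\Pi_1$, and has norm $\zeta^\alpha$ on the range of $\Pi_2$.

### C. Network Constants

With inverses taken on the range of $\Pi_2$, and $|\mathbf Q|=(\mathbf Q^2)^{1/2}$, define

$$
\begin{aligned}
\mathbf G&=\tfrac{\tau_1-1}{2}\Pi_1+\big[\tfrac{\tau-1}{2}\mathbf I+\tau\mathbf Q(\mathbf I-\mathbf Q)^{-1}\big]\Pi_2,\\
\bar{\mathbf G}&=(\tau_1-1)\Pi_1+\big[(\tau-1)\mathbf I+\tau|\mathbf Q|(\mathbf I-|\mathbf Q|)^{-1}\big]\Pi_2 .
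\end{aligned}
$$

Earlier bounds depend on $\Gamma\triangleq\|\bar{\mathbf G}\|_{\rm op}=\tau-1+\frac{\tau\zeta^\alpha}{1-\zeta^\alpha}$. Ours depend on

$$
\gamma\triangleq\max_{\|\mathbf a\|_\infty\le1,\ \Pi\mathbf a=0}\langle\mathbf a,\mathbf G\mathbf a\rangle,\qquad 
\bar\gamma\triangleq\max_{\|\mathbf a\|_\infty\le1}\langle\mathbf a,\bar{\mathbf G}\mathbf a\rangle. \tag{3}
$$

The vectors $a^{(i)}$ may have any dimension, and dimension $C$ suffices. Both problems are semidefinite programs in the Gram matrix of these vectors.

Finally, let $\mathbf N$ be the matrix obtained from $\mathbf G$ by replacing $\mathbf Q$ with $\mathbf Q^2$, and put $N=\sum_i m_i\mathbf N_{ii}$.

**Lemma 1.** *We have $0\le\gamma\le\bar\gamma\le\Gamma$. Moreover:*

*(i) If $\mathbf Q\succeq0$, which holds for every even $\alpha$, then $\bar\gamma\le8\gamma$.*

*(ii) If the clusters have equal weights, $\mathbf P$ is invariant under a transitive group of permutations of the servers, and $\zeta$ is an eigenvalue of $\mathbf P$, then $\gamma=\frac{\tau-1}{2}+\frac{\tau\zeta^\alpha}{1-\zeta^\alpha}\ge\bar\gamma/2$.*

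*Proof.* The first claim follows from $\mathbf G\preceq\bar{\mathbf G}$ and $\|\mathbf a\|\le\|\mathbf a\|_\infty$.

In case (i), $\bar{\mathbf G}\preceq2\mathbf G$, and $(\mathbf a-\Pi\mathbf a)/2$ is feasible for $\gamma$ whenever $\|\mathbf a\|_\infty\le1$.

In case (ii), the stated value is the top eigenvalue of $\mathbf G$, so it bounds $\gamma$ from above. It is also at least $\Gamma/2$. Let $\phi_1,\dots,\phi_n$ be an orthonormal basis of the $\zeta$-eigenspace of $\mathbf P$, viewed as functions on clients. By symmetry, $\sum_j\phi_j(i)^2=n$ for all $i$. Hence $a^{(i)}=n^{-1/2}(\phi_j(i))_j$ is feasible and attains the value. ∎

## III. Theoretical Analysis

### A. Convergence Analysis

**Assumption 1.**

- (**Smoothness**) Each $\nabla F_i$ is $L$-Lipschitz, and $F^*=\inf F>-\infty$.
- (**Gradient noise**) Given the past, the components of $\Xi_k$ are independent, have mean zero, and have second moment at most $\sigma^2$.

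We write $\Delta=F(w_0)-F^*$ and $\Phi_0=\sigma^2\sum_i m_i^2$. Gradients grow at most linearly, so all iterates have finite second moments.

We describe heterogeneity by any pair $\kappa,\delta\ge0$ such that

$$
\text{for every } w,\ \text{the vectors }\nabla F_1(w),\dots,\nabla F_C(w)\text{ lie in a ball of radius }\kappa+\delta\|w-w_0\|. \tag{4}
$$

The assumption $\|\nabla F_i-\nabla F\|\le\kappa$ of [1] gives (4) with $\delta=0$. Smoothness alone gives (4) with $\delta=L$ and $\kappa=\kappa_0\triangleq\max_i\|\nabla F_i(w_0)-\nabla F(w_0)\|$.

In this section $\eta_k=\eta$. Define the gradient bias $b_k=\Pi\mathbf g(\mathbf W_k)-\nabla F(u_k)$, and let

$$
U\triangleq\frac{2\Delta}{\eta K}+\eta L\Phi_0+[\![b]\!]^2 .
$$

**Lemma 2.** *If $\eta L\le1$, then $\mathcal E_K\le U$ and $[\![u-w_0]\!]\le\big(2\eta K+\frac1{4L}\big)\sqrt U$.*

*Proof.* Let $\bar g_k=\nabla F(u_k)+b_k$, so that $u_{k+1}=u_k-\eta(\bar g_k+\Pi\Xi_k)$. Smoothness gives

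$$
\mathbb E_kF(u_{k+1})\le F(u_k)-\tfrac\eta2\|\nabla F(u_k)\|^2-\tfrac\eta2(1-\eta L)\|\bar g_k\|^2+\tfrac\eta2\|b_k\|^2+\tfrac{\eta^2L}{2}\Phi_0 .
$$

Summing over $k$ proves $\mathcal E_K\le U$. It follows that $[\![\bar g]\!]\le2\sqrt U$.

Next, $\mathbb E\|\sum_{s<k}\bar g_s\|^2\le kK[\![\bar g]\!]^2$ and $\mathbb E\|\sum_{s<k}\Pi\Xi_s\|^2\le k\Phi_0\le kU/(\eta L)$. Averaging over $k$ and applying Minkowski's inequality yields

$$
[\![u-w_0]\!]\le\big(\sqrt2\,\eta K+\sqrt{\eta K/(2L)}\big)\sqrt U .
$$

To finish, use $\sqrt{\eta K/(2L)}\le\frac{\eta K}2+\frac1{4L}$. ∎

The bias depends on the *mean* distance $\|\mathbf Z_k\|_1$ of the clients from consensus. The next lemma bounds this mean directly, which is the source of the gain over spectral estimates.

**Lemma 3.** *Let $\eta L\Gamma<1$ and $\omega\triangleq\eta L/(1-\eta L\Gamma)$. Then*

$$
[\![b]\!]\le\omega\Big(\sqrt N\sigma+\min\big\{\sqrt{\bar\gamma}\,[\![\bar{\mathbf G}^{1/2}\mathbf g(u)]\!],\ [\![\bar{\mathbf G}\mathbf g(u)]\!]\big\}\Big). \tag{5}
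$$

*Proof.* Define $(\mathcal K\mathbf X)_k=\sum_{s<k}\mathbf T_{k,s}\mathbf X_s$, where

$$
\mathbf T_{k,s}=\mathbf T_k\cdots\mathbf T_{s+1}(\mathbf I-\Pi)=\mathbf 1\{\lfloor k/\tau_1\rfloor=\lfloor s/\tau_1\rfloor\}\,\Pi_1+\mathbf Q^{\lfloor k/\tau\rfloor-\lfloor s/\tau\rfloor}\Pi_2 .
$$

Unrolling (2) gives

$$
\mathbf Z=-\eta\,\mathcal K\big(\Xi+\mathbf g(u)+[\mathbf g(\mathbf W)-\mathbf g(u)]\big),\qquad \|\mathbf g(\mathbf W_k)-\mathbf g(u_k)\|\le L\|\mathbf Z_k\|. \tag{6}
$$

On each common eigenspace of $\Pi_1$, $\Pi_2$ and $\mathbf Q$, the operator $\mathcal K$ is a scalar kernel in $(k,s)$. Its absolute row and column sums are at most the corresponding eigenvalue of $\bar{\mathbf G}$. By Schur's test, $\mathcal K=\bar{\mathbf G}\,\mathcal U$, where $\mathcal U$ commutes with $\bar{\mathbf G}$ and does not increase $[\![\cdot]\!]$. By duality,

$$
\|\bar{\mathbf G}^{1/2}\mathbf X\|_1=\max_{\|\mathbf a\|_\infty\le1}\langle\bar{\mathbf G}^{1/2}\mathbf a,\mathbf X\rangle\le\sqrt{\bar\gamma}\,\|\mathbf X\| .
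$$

Therefore

$$
[\![\mathcal K\mathbf X]\!]\le[\![\bar{\mathbf G}\mathbf X]\!],\qquad [\![\mathcal K\mathbf X]\!]_1\le\sqrt{\bar\gamma}\,[\![\bar{\mathbf G}^{1/2}\mathbf X]\!]. \tag{7}
$$

The noises are orthogonal across time and across clients, so $\mathbb E\|(\mathcal K\Xi)_k\|^2\le\sigma^2\sum_im_i\sum_{s<k}(\mathbf T_{k,s}^2)_{ii}$. The mean of $k\bmod q$ over $k<K$ is at most $(q-1)/2$ for every $q$. Hence $\frac1K\sum_k\sum_{s<k}\mathbf T_{k,s}^2\preceq\mathbf N$, and $[\![\mathcal K\Xi]\!]\le\sqrt N\sigma$.

Put $x=\eta L\Gamma$ and $h=[\![\bar{\mathbf G}^{1/2}\mathbf g(u)]\!]$. Applying the first bound of (7) to (6) and solving for $[\![\mathbf Z]\!]$ gives

$$
[\![\mathbf Z]\!]\le\frac{\eta}{1-x}\big(\sqrt N\sigma+[\![\bar{\mathbf G}\mathbf g(u)]\!]\big)\le\frac\eta{1-x}\big(\sqrt N\sigma+\sqrt\Gamma\,h\big).
$$

The second bound of (7), this estimate and $\bar\gamma\le\Gamma$ then give

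$$
[\![\mathbf Z]\!]_1\le\eta\big(\sqrt N\sigma+\sqrt{\bar\gamma}\,h+L\sqrt{\bar\gamma\Gamma}\,[\![\mathbf Z]\!]\big)\le\eta\big(\sqrt N\sigma+\sqrt{\bar\gamma}\,h\big)\Big(1+\frac x{1-x}\Big).
$$

Since $\|b_k\|\le L\|\mathbf Z_k\|_1\le L\|\mathbf Z_k\|$, the last two displays prove (5). ∎

The two lemmas combine into our first main result.

**Theorem 1.** *Let Assumption 1 and (4) hold. Suppose that $\eta L\le1$, $\eta L\Gamma<1$ and $\chi\triangleq\omega\bar\gamma\delta\big(2\eta K+\frac1{4L}\big)<1$. Then*

$$
\mathcal E_K\le\frac1{(1-\chi)^2}\left[\frac{2\Delta}{\eta K}+\eta L\Phi_0+\frac{\eta^2L^2\big(\sqrt N\sigma+\bar\gamma\kappa\big)^2}{(1-\eta L\Gamma)^2}\right]. \tag{8}
$$

*Under the heterogeneity assumption of [1], this holds with $\chi=0$.*

*Proof.* The matrix $\bar{\mathbf G}$ annihilates constant stacks, so (3) and (4) give $\|\bar{\mathbf G}^{1/2}\mathbf g(w)\|\le\sqrt{\bar\gamma}(\kappa+\delta\|w-w_0\|)$. Write $S=\sqrt N\sigma+\bar\gamma\kappa$. Lemmas 2 and 3 yield $[\![b]\!]\le\omega S+\chi\sqrt U$. By the triangle inequality in $\mathbb R^2$,

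$$
\sqrt U\le\Big(\frac{2\Delta}{\eta K}+\eta L\Phi_0+\omega^2S^2\Big)^{1/2}+\chi\sqrt U .
$$

Solve for $U$ and use $\mathcal E_K\le U$. ∎

### B. Discussions

**Corollary 1 (Convergence rate).** *Let $\delta\le L$ and $\Delta>0$, and choose*

$$
\eta=\min\Big\{\frac1{L(1+2\Gamma)},\ \frac1{4\sqrt{L\delta\bar\gamma K}},\ \sqrt{\frac\Delta{L\Phi_0K}},\ \Big(\frac{\Delta}{L^2S^2K}\Big)^{1/3}\Big\}.
$$

*Then, with an absolute implied constant,*

$$
\mathcal E_K=O\left(\sqrt{\frac{L\Delta\Phi_0}{K}}+\Big(\frac{L\Delta(\sqrt N\sigma+\bar\gamma\kappa)}{K}\Big)^{2/3}+\Delta\sqrt{\frac{L\delta\bar\gamma}{K}}+\frac{L\Delta(1+\Gamma)}K\right). \tag{9}
$$

*Proof.* This choice gives $\omega\le2\eta L$ and $\chi\le4\eta^2L\delta\bar\gamma K+\eta L\Gamma/2\le1/2$. Substitute into (8). ∎

**Remark 1 (Comparison with (1)).** Put $z=\zeta^\alpha$. The constants of [1] are

$$
V_3=\tau^2\Big(\frac{z^2}{1-z^2}+\frac{2z}{1-z}+\frac{z^2}{(1-z)^2}\Big)+\frac{\tau(\tau-1)}2\cdot\frac{2-z}{1-z},
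$$

$V_1=\|\mathbf N\|_{\rm op}/(1-16y^2)$ and $V_2=V_3/(1-16y^2)$, where $y=\eta L\sqrt{V_3}$. The learning-rate conditions there imply $\eta L\le1$ and $y<1/4$. Expanding $\Gamma^2$ shows that $\Gamma^2\le V_3$, so Theorem 1 applies whenever (1) does.

We also have $N\le\|\mathbf N\|_{\rm op}$, $(a+b)^2\le\frac58(2a^2+8b^2)$ and $(1-y)^{-2}\le\frac{16}{15}(1-16y^2)^{-1}$. Hence the last term of (8) is at most two thirds of the last term of (1). The other terms coincide.

**Remark 2 (Effect of the server network).** The gain can be polynomial. Attach a path of $n=\lfloor D^{1/3}\rfloor$ servers to a bounded-degree expander on the other $D-n$ servers. Take equal cluster weights, $\alpha=1$ and $\mathbf P=\mathbf I-\mathbf L/(2d_{\max})$, where $\mathbf L$ is the graph Laplacian and $d_{\max}$ the maximum degree.

The distance to the expander has Dirichlet form $n$ and centered squared norm $\Omega(n^3)$. Thus $\Gamma=\Omega(\tau n^2)$.

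On the other hand, for centered demands $a$, the form $a^{\mathsf T}\mathbf L^+a$ is the least energy of a flow meeting those demands. Bounded demands on the path can be routed to the expander with energy $O(n^3)$. The remaining demands can be routed inside it with energy $O(D+n^2)$. Hence $\bar\gamma=O(\tau(1+n^3/D))=O(\tau)$, and $\Gamma^2/\bar\gamma^2=\Omega(D^{4/3})$.

**Remark 3 (Mean-square heterogeneity).** Suppose only that $\|(\mathbf I-\Pi)\mathbf g(w)\|\le\kappa$ for all $w$, as in [6]. The first option in (5) then gives the coefficient $\bar\gamma\Gamma$, which still improves on $\Gamma^2$. If $\|\Pi_1\mathbf g\|\le\kappa_1$ and $\|\Pi_2\mathbf g\|\le\kappa_2$, the second option gives $(\tau_1-1)^2\kappa_1^2+\Gamma^2\kappa_2^2$. This extends the two-level split of [5] to $\zeta>0$.

## IV. Optimality of the Network Constant

From now on, $\eta_k$ is either constant or equal to $c/\sqrt{k+k_0}$ with $k_0\ge1$. In both cases $0\le\eta_k-\eta_{k+t}=O(\eta_k^3)$ for $0\le t\le\tau$. Unless stated otherwise, implied constants and the phrase "small $\eta$" depend only on the network, $L$ and $c$.

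### A. One-Round Dynamics

Define the $\tau$-periodic self-adjoint matrices

$$
\mathbf G_k=(k\bmod\tau_1)\Pi_1+\big[(k\bmod\tau)\mathbf I+\tau\mathbf Q(\mathbf I-\mathbf Q)^{-1}\big]\Pi_2 .
$$

Their mean over a period is $\mathbf G$, and $\mathbf G_{k+1}=\mathbf T_{k+1}(\mathbf G_k+\mathbf I-\Pi)$. Thus $-\eta\mathbf G_k\mathbf g$ is the steady deviation caused by frozen gradients $\mathbf g$. Accordingly, we define predicted models, a predicted direction and a residual:

$$
\mathbf Y_t(u,\eta)=u-\eta\mathbf G_t\mathbf g(u),\qquad v(u,\eta)=\frac1\tau\sum_{t<\tau}\Pi\mathbf g(\mathbf Y_t),\qquad \mathbf R_k=\mathbf Z_k+\eta_k\mathbf G_k\mathbf g(u_k).
$$

**Lemma 4.** *Let $\tau\mid k$. Write $\eta=\eta_k$, $u=u_k$, $\mathbf g=\mathbf g(u)$, $\vartheta=(1+\zeta^\alpha)/2$, and*

$$
X_k=\sum_{t<\tau}\|\Xi_{k+t}\|,\qquad e_k=\|\mathbf R_k\|+\eta\|\nabla F(u)\|+\eta^2\|\mathbf g\|+\eta X_k .
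$$

*For small $\eta$ and $0\le t\le\tau$, the following hold on every sample path:*

$$
\|u_{k+t}-u\|=O\big(\eta\|\nabla F(u)\|+\eta^2\|\mathbf g\|+\eta\|\mathbf R_k\|+\eta X_k\big), \tag{10}
$$

$$
\|\mathbf R_{k+\tau}\|\le\vartheta\|\mathbf R_k\|+O\big(\eta^2\|\mathbf g\|+\eta X_k\big), \tag{11}
$$

$$
u_{k+\tau}=u-\tau\eta\,v(u,\eta)-\sum_{t<\tau}\eta_{k+t}\Pi\Xi_{k+t}+O(\eta e_k). \tag{12}
$$

*Proof.* Let $\beta=\|\mathbf R_k\|+\eta\|\mathbf g\|+\eta X_k$, so that $\|\mathbf W_k-u\|=O(\beta)$. Each $\mathbf T_j$ is nonexpansive and fixes $u$. Hence, for $j\ge k$,

$$
\|\mathbf W_{j+1}-u\|\le(1+\eta L)\|\mathbf W_j-u\|+\eta\|\mathbf g\|+\eta\|\Xi_j\| .
$$

Throughout the round, both $\mathbf g(\mathbf W_j)$ and $\mathbf g(u_j)$ therefore equal $\mathbf g+O(\beta)$. Applying $\Pi$ to (2) gives (10).

The recursion for $\mathbf G_j$ yields the identity

$$
\begin{aligned}
\mathbf R_{j+1}={}&\mathbf T_{j+1}\big[\mathbf R_j-\eta_j(\mathbf I-\Pi)(\mathbf g(\mathbf W_j)-\mathbf g(u_j)+\Xi_j)\big]\\
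&+\mathbf G_{j+1}\big[\eta_{j+1}\mathbf g(u_{j+1})-\eta_j\mathbf g(u_j)\big].
\end{aligned}
$$

Thus $\mathbf R_{j+1}=\mathbf T_{j+1}\mathbf R_j+O(\eta\beta+\eta X_k)$. Since $\mathbf T_{k+\tau}\cdots\mathbf T_{k+1}=\mathbf Q$ and $\Pi\mathbf R_k=0$, we obtain (11). We also obtain $\mathbf R_{k+t}=O(e_k)$.

Consequently,

$$
\mathbf W_{k+t}=u_{k+t}-\eta_{k+t}\mathbf G_t\mathbf g(u_{k+t})+\mathbf R_{k+t}=\mathbf Y_t(u,\eta)+O(e_k).
$$

Insert this into the averaged update. Replacing $\eta_{k+t}$ by $\eta$ in front of $\Pi\mathbf g(\mathbf Y_t)$ costs $O(\eta^3\|\mathbf g\|)=O(\eta e_k)$, which proves (12). ∎

We now turn an optimizer of (3) into local losses whose drift points away from the origin.

**Lemma 5.** *For each $\ell>0$ there are symmetric $2^C\times2^C$ matrices $H_i$, with $\|H_i\|_{\rm op}\le\ell$ and $\sum_im_iH_i=0$, that have the following property. If $F_i(w)=F(w)+\frac12w^{\mathsf T}H_iw$ near $u$ and near all components $y_t^{(i)}$ of the stacks $\mathbf Y_t$, then*

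$$
v(u,\eta)=\frac1\tau\sum_{t<\tau}\sum_im_i\nabla F(y_t^{(i)})-\eta\gamma\ell^2u. \tag{13}
$$

*Proof.* Let $\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $\mathsf Z=\mathrm{diag}(1,-1)$ and $J_s=\mathsf Z^{\otimes(s-1)}\otimes\mathsf X\otimes I_2^{\otimes(C-s)}$ for $s=1,\dots,C$. The $J_s$ are symmetric, anticommute pairwise, and square to $I$.

Take an optimizer $a^{(i)}\in\mathbb R^C$ for $\gamma$, and set $H_i=\ell\sum_sa^{(i)}_sJ_s$. Then $H_iH_j+H_jH_i=2\ell^2\langle a^{(i)},a^{(j)}\rangle I$, which gives the norm bound. The constraint $\Pi\mathbf a=0$ gives $\sum_im_iH_i=0$.

Since $m_i\mathbf G_{ij}$ is symmetric in $(i,j)$, we have $\sum_{i,j}m_i\mathbf G_{ij}H_iH_j=\gamma\ell^2I$. Equation (13) now follows from $y_t^{(i)}=u-\eta\sum_j(\mathbf G_t)_{ij}H_ju$. ∎

### B. Lower Bounds

**Lemma 6.** *Let $\gamma>0$. There are an absolute constant $c_0>0$ and network-dependent constants $x_*\in(0,1]$ and $M$ with the following properties. For any $L,\kappa,\Delta,\epsilon>0$, there are two $L$-smooth problems with exact gradients and convex $F$ such that, for every constant $\eta\le x_*/L$:*

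*(i) The first has $F(w_0)=F^*$ and $\|\nabla F_i-\nabla F\|\le\kappa$ everywhere. It satisfies $\|\nabla F(u_k)\|\ge c_0\eta L\gamma\kappa$ for all but $M/(\eta L)$ values of $k$.*

*(ii) The second has $F(w_0)-F^*\le\Delta$ and $\kappa_0=0$. If $\eta\ge64\epsilon^2/(\gamma L^2\Delta)$, it satisfies $\|\nabla F(u_k)\|=\epsilon$ for all but $M/(\eta L)$ values of $k$.*

*Proof.* See Appendices A and B. ∎

**Theorem 2.** *Fix any network with $\gamma>0$, and fix $L,\Delta,\kappa>0$. For every sufficiently large $K$, there are two $L$-smooth problems with exact gradients, convex $F$ and $F(w_0)-F^*\le\Delta$ such that, for every constant learning rate $\eta>0$:*

*(i) The first has $\|\nabla F_i-\nabla F\|\le\kappa$ everywhere, and $\mathcal E_K\ge c_1(L\Delta\gamma\kappa/K)^{2/3}$, where $c_1>0$ is absolute.*

*(ii) The second has $\kappa_0=0$, and $\mathcal E_K\ge\frac1{96}L\Delta\sqrt{\gamma/K}$.*

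*Proof.* Put $\Delta'=\Delta/4$. Define $\epsilon$ by $\epsilon^3=c_0L\Delta'\gamma\kappa/(4K)$ in case (i), and by $\epsilon^2=\frac1{12}L\Delta'\sqrt{\gamma/K}$ in case (ii). Let $\hat\eta=\Delta'/(2K\epsilon^2)$.

We add four problems on disjoint blocks of coordinates. The algorithm treats the blocks separately, and their squared gradient norms add.

1. All clients hold the scalar Huber function with curvature $L$ and slope $\epsilon$, started at $\Delta'/\epsilon$. If $\eta\le\hat\eta$, the iterate moves by at most $\Delta'/(2\epsilon)$. For large $K$ its gradient norm stays equal to $\epsilon$.
2. All clients hold $Lw^2/2$, with initial value $\Delta'$. If $\eta\ge2/L$, the squared gradient never falls below $2L\Delta'\ge\epsilon^2$.
3. We use the corresponding problem of Lemma 6 with parameters $L,\kappa/2,\Delta',\epsilon$. In case (i), $c_0\hat\eta L\gamma\kappa/2=\epsilon$. In case (ii), $\hat\eta\ge64\epsilon^2/(\gamma L^2\Delta')$. So for $\hat\eta\le\eta\le x_*/L$, the gradient norm is at least $\epsilon$ outside $M/(\hat\eta L)=o(K)$ iterations.
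4. We repeat block 3 with smoothness $x_*L/2$. Since $\epsilon\to0$, the same conclusion holds for $x_*/L\le\eta\le2/L$ once $K$ is large.

Hence $\mathcal E_K\ge\epsilon^2/2$ for every $\eta>0$. ∎

**Remark 4 (Tightness).** Consider any network with $\gamma>0$ covered by Lemma 1(i) or (ii), with exact gradients and large $K$. By (9) and Theorem 2, the worst-case rate at the best constant learning rate is $\Theta((L\Delta\gamma\kappa/K)^{2/3})$ under the assumptions of [1]. It is $\Theta(L\Delta\sqrt{\gamma/K})$ when only $\kappa_0$ is bounded. All implied constants are absolute.

## V. Diminishing Learning Rates for SD-FEEL

We now take $\eta_k=c/\sqrt{k+k_0}$, assume only Assumption 1, and write

$$
\theta\triangleq\gamma L^2c^2 .
$$

Constant factors now enter the convergence exponent, so the estimates of Section III are too coarse. We need the direction of the drift as well as its size.

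### A. Convergence Analysis

Let $\mathcal F(\mathbf W)=\sum_im_iF_i(w^{(i)})$. Its gradient in the weighted inner product is $\mathbf g(\mathbf W)$, which is $L$-Lipschitz. Define

$$
\psi(u)=\langle\mathbf g(u),\mathbf G\mathbf g(u)\rangle,\qquad \Psi(u,\eta)=\frac1\tau\sum_{t<\tau}\mathcal F(\mathbf Y_t(u,\eta))+\frac\eta2\psi(u).
$$

The next lemma shows that $v$ acts as the gradient of $\Psi$. It uses no second derivatives.

**Lemma 7.** *Write $\mathbf g=\mathbf g(u)$. For small $\eta$, any vector $s$, and $0\le\nu=O(\eta^3)$,*

$$
\Psi(u,\eta)=F(u)-\tfrac\eta2\psi(u)+O(\eta^2\|\mathbf g\|^2),\qquad v(u,\eta)=\nabla F(u)+O(\eta\|\mathbf g\|), \tag{14}
$$

$$
\Psi(u+s,\eta-\nu)-\Psi(u,\eta)=\langle v(u,\eta),s\rangle+\tfrac\nu2\psi(u)+O(\|s\|^2+\eta^4\|\mathbf g\|^2), \tag{15}
$$

$$
\psi(u)\le\gamma\big(L\|u-w_0\|+\|\nabla F(u)\|+\|\mathbf g(w_0)\|_\infty\big)^2. \tag{16}
$$

*Proof.* Smoothness gives (14). For (16), the stack $(\mathbf I-\Pi)\mathbf g$ is centered, and each of its components is bounded by the expression in parentheses. Now apply (3).

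For (15), put $\eta'=\eta-\nu$ and $\mathbf g'=\mathbf g(u+s)$, so that $\|\mathbf g'-\mathbf g\|\le L\|s\|$. The new stack $\mathbf Y_t'$ satisfies

$$
\mathbf Y_t'-\mathbf Y_t=s-\eta'\mathbf G_t(\mathbf g'-\mathbf g)+\nu\mathbf G_t\mathbf g .
$$

Use smoothness, $\mathbf g(\mathbf Y_t)=\mathbf g+O(\eta\|\mathbf g\|)$, and $\eta^2\|\mathbf g\|\|s\|\le\|s\|^2+\eta^4\|\mathbf g\|^2$. Up to the error in (15), we obtain

$$
\begin{aligned}
\mathcal F(\mathbf Y_t')-\mathcal F(\mathbf Y_t)&=\langle\Pi\mathbf g(\mathbf Y_t),s\rangle-\eta'\langle\mathbf g,\mathbf G_t(\mathbf g'-\mathbf g)\rangle+\nu\langle\mathbf g,\mathbf G_t\mathbf g\rangle,\\
\tfrac{\eta'}2\psi(u+s)-\tfrac\eta2\psi(u)&=\eta'\langle\mathbf g,\mathbf G(\mathbf g'-\mathbf g)\rangle-\tfrac\nu2\psi(u).
\end{aligned}
$$

Average the first line over $t$ and add the second. The terms containing $\mathbf g'-\mathbf g$ cancel. ∎

The potential $\Psi$ may be unbounded below, so we add a multiple of the squared distance from $w_0$. Fix $B>\theta'>\theta$. For $\tau\mid k$, define

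$$
p_k=\frac{\eta_k\|u_k-w_0\|}{2c^2},\qquad v_k=\|v(u_k,\eta_k)\|,
$$

$$
\mathcal L_k=1+\Psi(u_k,\eta_k)-F^*+\frac{B\eta_k}{2c^2}\|u_k-w_0\|^2+\|\mathbf R_k\|^2 .
$$

In the rest of this subsection, constants may also depend on the problem, $k_0$, $B$ and $\theta'$.

**Lemma 8.** *For all sufficiently large multiples $k$ of $\tau$,*

$$
\mathcal L_k\ge2c^2(B-\theta')\,p_k^2/\eta_k, \tag{17}
$$

$$
\begin{aligned}
\mathbb E_k\mathcal L_{k+\tau}-\mathcal L_k\le{}&-\tau\eta_k\big[v_k^2-2Bp_kv_k+(B-\theta')p_k^2\big]-\tfrac{1-\vartheta}2\|\mathbf R_k\|^2\\
&+O\big(\eta_k^{3/2}(v_k^2+p_k^2)+\eta_k^2\big).
\end{aligned} \tag{18}
$$

*Proof.* Write $\eta=\eta_k$, $u=u_k$ and $r=\|u-w_0\|$. Pick $\theta''\in(\theta,\theta')$. By (16) and Young's inequality,

$$
\psi(u)\le\theta''r^2/c^2+O(1+\|\nabla F(u)\|^2). \tag{19}
$$

Also $\|\nabla F(u)\|^2\le2L(F(u)-F^*)$ and $\|\mathbf g\|=O(1+r)$. Thus (14) gives $\Psi(u,\eta)-F^*\ge-\theta'\eta r^2/(2c^2)-1$ for small $\eta$. This proves (17).

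For (18), call a term *negligible* if it is

$$
O\big(\eta^{3/2}(v_k^2+p_k^2)+\eta^{1/2}\|\mathbf R_k\|^2+\eta^2\big).
$$

We have $\eta\|\mathbf g\|=O(p_k+\eta)$, and (14) gives $\|\nabla F(u)\|=O(v_k+p_k+\eta)$. Therefore

$$
\bar e^2\triangleq\mathbb E_ke_k^2=O\big(\|\mathbf R_k\|^2+\eta^2(v_k^2+p_k^2+1)\big).
$$

Let $s=u_{k+\tau}-u$. By (12), $\mathbb E_ks=-\tau\eta\,v(u,\eta)+O(\eta\bar e)$, and $\mathbb E_k\|s\|^2$ is negligible. So are $\eta^4\|\mathbf g\|^2$ and

$$
\eta\bar e\,(v_k+p_k)\le\eta^{3/2}(v_k+p_k)^2+\eta^{1/2}\bar e^2 .
$$

Finally, $\nu\triangleq\eta_k-\eta_{k+\tau}=\frac{\tau\eta^3}{2c^2}(1+O(\eta^2))$, so $\nu r^2/(2c^2)=\tau\eta p_k^2(1+O(\eta^2))$.

Up to negligible terms, the three varying parts of $\mathcal L_k$ have the following expected increments.

- By (15) and (19), the increment of $\Psi$ is at most $-\tau\eta v_k^2+\tau\eta\theta'p_k^2$.
- The distance term changes by $\frac B{2c^2}\big[-\nu r^2+\eta_{k+\tau}(2\langle u-w_0,s\rangle+\|s\|^2)\big]$. Its expectation is at most $-\tau\eta Bp_k^2+2\tau\eta Bp_kv_k$.
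- By (11) and $(\vartheta a+b)^2\le\vartheta a^2+b^2/(1-\vartheta)$, the increment of $\|\mathbf R_k\|^2$ is at most $-(1-\vartheta)\|\mathbf R_k\|^2$.

Add these bounds and absorb $O(\eta^{1/2})\|\mathbf R_k\|^2$ to obtain (18). ∎

We can now identify the exact exponent.

**Theorem 3.** *Fix any network. Let $\eta_k=c/\sqrt{k+k_0}$, $\theta=\gamma L^2c^2$, and*

$$
\rho\triangleq\min\{1/2,\ 1-2\theta\}.
$$

*(i) Every problem satisfying Assumption 1 has $\mathcal E_K=O(K^{-\rho+\varepsilon})$ for every $\varepsilon>0$. If $\theta<1/4$, then $\mathcal E_K=O(K^{-1/2}\log K)$.*

*(ii) Let $k_0$ exceed a constant depending only on the network, $L$ and $c$. For every $\varepsilon>0$, some problem satisfying Assumption 1 has $\mathcal E_K\ge K^{-\rho-\varepsilon}$ for all large $K$. If $\theta>1/4$, it can be chosen with exact gradients. If $\theta>1/2$, it can also be chosen with $F$ convex and coercive and $\|\nabla F(u_k)\|\to\infty$.*

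*Proof.* (i) If $\theta<1/4$, choose $\theta'\in(\theta,1/4)$, $B=1/2$ and $\lambda=0$. The bracket in (18) is then a positive definite form in $(v_k,p_k)$.

If $\theta\ge1/4$, choose $\theta'=\theta+\varepsilon/4$, $B=2\theta'$ and $\lambda=2\theta-\frac12+\varepsilon$. The bracket equals

$$
(v_k-2\theta'p_k)^2+\varepsilon\theta'p_k^2-2\lambda\theta'p_k^2 .
$$

The first two terms form a positive definite form. By (17), the last satisfies $2\lambda\theta'\tau\eta_kp_k^2\le\frac{\lambda\tau}{k+k_0}\mathcal L_k$.

In both cases there is $c'>0$ such that, for large $k$,

$$
\mathbb E\mathcal L_{k+\tau}\le\Big(1+\frac{\lambda\tau}{k+k_0}\Big)\mathbb E\mathcal L_k-c'\eta_k\,\mathbb E\big[v_k^2+p_k^2+\|\mathbf R_k\|^2\big]+O(1/k).
$$

Let $\Lambda_K=K^\lambda$ if $\lambda>0$, and $\Lambda_K=\log K$ otherwise. Dropping the negative term gives $\mathbb E\mathcal L_k=O(\Lambda_k)$. Summing the inequality and using $\mathcal L_k\ge0$ then gives

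$$
\sum_{k<K,\ \tau\mid k}\eta_k\,\mathbb E\big[v_k^2+p_k^2+\|\mathbf R_k\|^2\big]=O(\Lambda_K).
$$

By (10) and (14), $\mathbb E_k\|\nabla F(u_{k+t})\|^2=O(v_k^2+p_k^2+\|\mathbf R_k\|^2+\eta_k^2)$ for $0\le t<\tau$. Since $\sum_k\eta_k^3<\infty$, we conclude that $K\eta_K\mathcal E_K=O(\Lambda_K)$. This proves (i).

(ii) If $\theta\le1/4$, give every client the scalar loss $Lw^2/2$, with independent symmetric noises $\pm\sigma$ and $\sigma>0$. Then

$$
\mathbb Eu_{k+1}^2=(1-\eta_kL)^2\,\mathbb Eu_k^2+\eta_k^2\Phi_0 .
$$

Starting from $w_0^2=\eta_0\Phi_0/(2L)$, induction gives $\mathbb Eu_k^2\ge\eta_k\Phi_0/(2L)$. Hence $\mathcal E_K=\Omega(K^{-1/2})$. The case $\theta>1/4$ is proved in Appendix C. ∎

### B. Discussions

**Remark 5 (Critical learning rates).** The exponent $1/2$ is retained exactly for $cL\le1/(2\sqrt\gamma)$. Convergence is guaranteed for $cL<1/\sqrt{2\gamma}$ and can fail above this value.

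With equal cluster weights, Lemma 1(ii) gives $\gamma=(\tau-1)/2$ for exact global averaging. For a ring of ten servers with the mixing matrix of [1], $\tau=5$ and $\alpha=1$, it gives $\gamma\approx25.7$. The two thresholds are then $cL\approx0.10$ and $cL\approx0.14$.

**Remark 6 (Effect of aggregation periods).** On the networks of Lemma 1(ii), $\gamma$ depends on $\tau_1$ and $\tau_2$ only through their product. With the gossip period fixed, more frequent intra-cluster averaging moves neither threshold.

## VI. Conclusions

We identified the network constant that governs data heterogeneity in SD-FEEL. It replaces the spectral quantity in the heterogeneity term of earlier bounds, and it fixes the exact convergence exponent when heterogeneity is unbounded.

Some limits remain. If $\mathbf Q$ has negative eigenvalues and the network lacks symmetry, Theorems 1 and 2 need not match, although Theorem 3 is still exact. We do not claim that the noise coefficient $N$ or the last term of (9) is optimal, and convergence at $\theta=1/2$ is left open. The problems used for Theorem 2(ii), and for Theorem 3(ii) with $\theta>1/4$, have local losses that are unbounded below. Better rates are possible when each local loss is bounded below [10].

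## Appendix

Replacing $F_i(w)$ by $aF_i(w/b)$, $w_0$ by $bw_0$, and $\eta$ by $\eta b^2/a$ multiplies all iterates by $b$ and preserves $\eta L$. We may therefore take $L=1$ in Lemma 6, and also $\kappa=1/2$ in its part (i). All gradients below are exact, so $X_k=0$. The matrices $H_i$ are those of Lemma 5.

### A. Proof of Lemma 6(i)

Fix a smooth function $\phi$ that equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$. Let $h_i(w)=\frac12\phi(\|w\|^2)\,w^{\mathsf T}H_iw$. Its gradient and Hessian have norm at most $c_2\ell$, with $c_2$ absolute. Choose $\ell=1/(2c_2)$, a unit vector $w_0$, and

$$
F(w)=\tfrac14\|w-w_0\|^2,\qquad F_i=F+h_i .
$$

These losses are $1$-smooth, have weighted average $F$, and satisfy $\|\nabla F_i-\nabla F\|\le1/2$.

Put $q_n=u_{n\tau}-w_0-2\eta\gamma\ell^2w_0$. Suppose that $\|u_{j\tau}-w_0\|\le1/2$ for all $j\le n$. Then $\|\mathbf g(u_{j\tau})\|\le1$. Since $\mathbf R_0=O(\eta)$, (11) gives $\|\mathbf R_{j\tau}\|=O(\eta\vartheta^j+\eta^2)$.

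For small $\eta$, all points $y_t^{(i)}$ have norm below $2$. Since $\nabla F$ is affine and $\Pi\mathbf Y_t=u$, (13) becomes $v=\frac12(u-w_0)-\eta\gamma\ell^2u$. By (12),

$$
q_{j+1}=(1-\tau\eta/2)q_j+O(\eta^2\|q_j\|+\eta^2\vartheta^j+\eta^3),\qquad j\le n .
$$

For small $\eta$, this implies

$$
\|q_{n+1}\|\le2\eta\gamma\ell^2(1-\tau\eta/4)^{n+1}+O(\eta^2).
$$

In particular $\|u_{(n+1)\tau}-w_0\|=O(\eta)\le1/2$. By induction, the estimate holds for all $n$.

By (10), the average moves by $O(\eta^2)$ within a round. In every round $n\ge8/(\tau\eta)$, we thus have

$$
\|u_k-w_0\|\ge\tfrac32\eta\gamma\ell^2-O(\eta^2)\ge\eta\gamma\ell^2 .
$$

Hence $\|\nabla F(u_k)\|\ge\ell^2\eta\gamma\kappa$ in these rounds, which proves the claim with $c_0=\ell^2$. ∎

### B. Proof of Lemma 6(ii)

Take $\ell=1/2$, $w_0=0$, and a point $w_*$ of norm $\bar r=\Delta/\epsilon$. Define

$$
F(w)=\begin{cases}\frac14\|w-w_*\|^2,&\|w-w_*\|\le2\epsilon,\\ \epsilon\|w-w_*\|-\epsilon^2,&\text{otherwise,}\end{cases}\qquad F_i(w)=F(w)+\tfrac12w^{\mathsf T}H_iw .
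$$

These losses are $1$-smooth, $F(0)-F^*\le\Delta$, and $\kappa_0=0$. Moreover $\|\nabla F\|\le\epsilon$, with equality outside the ball $\|w-w_*\|\le2\epsilon$. It remains to count the visits of $u_k$ to this ball.

Write $r_k=\|u_k\|$, so that $\|\mathbf g(u_k)\|\le r_k+\epsilon$. We claim that $\|\mathbf R_k\|\le M_1\eta^2(r_k+\epsilon)$ whenever $\tau\mid k$. This holds at $k=0$ because $\mathbf R_0=0$. If it holds at $k$ and $M_1\eta^2\le1$, then (10) and (11) give

$$
r_{k+\tau}+\epsilon\ge(1-O(\eta))(r_k+\epsilon),\qquad \|\mathbf R_{k+\tau}\|\le(\vartheta M_1+O(1))\eta^2(r_k+\epsilon).
$$

Choosing $M_1$ large and then $\eta$ small completes the induction.

Now (12) and (13) give

$$
r_{k+\tau}\ge(1+\tau\eta^2\gamma/4)r_k-\tau\eta\epsilon-O(\eta^2\epsilon+\eta^3r_k)\ge r_k+\tau\eta\big(\eta\gamma r_k/8-2\epsilon\big).
$$

The hypothesis on $\eta$ says that $\epsilon\le\eta\gamma\bar r/64$. Therefore, once $r_k\ge\bar r/2$, the radius grows by at least $\tau\eta^2\gamma\bar r/32$ in every subsequent round.

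If the round starting at $k$ visits the ball, then (10) gives $|r_k-\bar r|=O(\epsilon+\eta^2r_k)$. Hence $|r_k-\bar r|=O(\eta\bar r)$, which is at most $\bar r/2$ for small $\eta$. By the growth just shown, only $O(1/\eta)$ rounds can start in this window. ∎

### C. Proof of Theorem 3(ii) for $\theta>1/4$

Choose $\ell<L$ with $\theta_\ell\triangleq\gamma\ell^2c^2>1/4$, and an exponent $0<q<2-1/(2\theta_\ell)$. Take a unit vector $w_0$ and

$$
F(w)=\mu(1+\|w\|^2)^{q/2},\qquad F_i(w)=F(w)+\tfrac12w^{\mathsf T}H_iw,
$$

where $0<\mu\le(L-\ell)/2$. Since $\|\nabla^2F\|_{\rm op}\le2\mu$, the losses are $L$-smooth. With $r_k=\|u_k\|$, we have $\|\mathbf g(u_k)\|_\infty\le Lr_k$, because all local gradients vanish at the origin. We also have $\|\nabla F(w)\|\le2\mu\|w\|^{q-1}$. The $O(\cdot)$ constants below do not depend on $\ell$, $q$, $\mu$ or $k_0$.

Let $\tau\mid k$ and $\pi_k=\|\mathbf R_k\|/r_k$, so that $\pi_0=O(\eta_0)$. While $\pi_k\le1$, (10) and (11) give, for large $k_0$ and $0\le t\le\tau$,

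$$
r_{k+t}=(1+O(\eta_k))\,r_k,\qquad \pi_{k+\tau}\le\tfrac{1+\vartheta}2\pi_k+O(\eta_k^2).
$$

Thus $\pi_k=O(\eta_0)\le1$ throughout, and

$$
\sum_{\tau\mid k}\eta_k\pi_k=O\Big(\eta_0^2+\sum_k\eta_k^3\Big)=O(\eta_0).
$$

All points $y_t^{(i)}$ lie within $r_k/2$ of $u_k$. Hence (12) and (13) give

$$
\frac{r_{k+\tau}}{r_k}=1+\frac{\tau\theta_\ell}{k+k_0}+O\big(\mu\eta_kr_k^{q-2}+\eta_k\pi_k+\eta_k^3\big).
$$

Taking logarithms, $\log(r_{k+\tau}/r_k)$ equals $\theta_\ell\log\frac{k+\tau+k_0}{k+k_0}$ up to an error of the same order.

We claim that $|\log r_k-\theta_\ell\log(1+k/k_0)|\le1$ whenever $\tau\mid k$. This holds at $k=0$. If it holds up to $k$, the accumulated error at $k+\tau$ is at most

$$
O(\eta_0)+O(\mu)\sum_{j\ge0}\eta_j(1+j/k_0)^{-\theta_\ell(2-q)} .
$$

The series converges because $\theta_\ell(2-q)>1/2$. Taking $k_0$ large makes the first term at most $1/2$, and then taking $\mu$ small does the same for the second. This proves the claim.

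It follows that $r_k=\Theta(k^{\theta_\ell})$ and $\|\nabla F(u_k)\|^2=\Theta(k^{2\theta_\ell(q-1)})$. Averaging over $K/2\le k<K$ gives $\mathcal E_K=\Omega(K^{2\theta_\ell(q-1)})$. As $q\uparrow2-1/(2\theta_\ell)$ and $\ell\uparrow L$, this exponent tends to $2\theta-1=-\rho$.

If $\theta>1/2$, we may take $q>1$. Then $F$ is convex and coercive, and $\|\nabla F(u_k)\|\to\infty$. ∎
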